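# On the best conditioning attainable by rank-structured preconditioners for a class of distributed-order Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogoya, Grudsky, Mazza and Serra-Capizzano reduced a class of distributed-order fractional problems to the Toeplitz matrix
$$\hat{\mathcal T}_n=\sum_{j=0}^{n-1}h^{jh}\,T_n(|\theta|^{2-jh}),\qquad h=\frac1n,$$
and tested a Laplacian-like preconditioner on it. We determine how far this preconditioner can be improved by matrices of low off-diagonal rank. Let $P$ range over all positive definite matrices, Toeplitz or not, that are quasiseparable of order at most $r$ after some reordering of the unknowns. The infimum of the ratio of the extreme eigenvalues of $P^{-1}\hat{\mathcal T}_n$ is
$$(1+o(1))\Big(\frac{2r\log n}{\log\log n}\Big)^{1/r}\qquad(n\to\infty),$$
uniformly in $r\ge1$. Hence the least order giving a fixed ratio $K>1$ is asymptotic to $\log\log n/\log K$. Preconditioners whose graph is a forest obey the same law as those of order one. In contrast, an explicit preconditioner whose Cholesky factor, in a suitable ordering, has at most two off-diagonal entries per column gives a bounded ratio.

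**AMS SC:** 15B05; 15A18; 65F08; 26A33

## 1 Introduction

Fractional differential operators are nonlocal, so their discretizations are dense, and on uniform grids they are of Toeplitz type. The resulting systems are ill-conditioned and are usually solved by preconditioned Krylov methods. Many inexpensive preconditioners, among them band matrices and rational functions of the discrete Laplacian, have off-diagonal blocks of small rank. Such matrices are called quasiseparable, and for bounded rank they can be inverted at linear cost [5]. It is natural to ask what the whole class can achieve.

For distributed-order equations, Bogoya, Grudsky, Mazza and Serra-Capizzano [2] studied the matrices
$$\mathcal T_n=\sum_{j=0}^{n-1}c_jh^{jh}T_n(f_j),\qquad c_*\le c_j\le c^*,\qquad d_*|\theta|^{2-jh}\le f_j\le d^*|\theta|^{2-jh},\tag{1.1}$$
where $h=1/n$ and $c_*,c^*,d_*,d^*$ are positive constants. They reduced (1.1) to $\hat{\mathcal T}_n$ and proved $\lambda_{\min}(\hat{\mathcal T}_n)=O(h)$ by comparison with $T_n(\theta^2)$. They also tested $T_n(\theta^2)$ as a preconditioner, found it ineffective, and left Krylov preconditioning as an open problem.

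The matching lower bound for $\lambda_{\min}$ was obtained in [3]. There the tridiagonal Laplacian is described as an optimal preconditioner on the basis of experiments, although the tabulated eigenvalue ratio grows slowly. Laplacian-like and matrix algebra preconditioners for distributed-order problems are studied in [8, 9]. For constant order, [7] bounds the numerical off-diagonal ranks by $O(\log n\log\varepsilon^{-1})$, and [1] builds preconditioners from shifted Laplacians. Negative results for a whole class of preconditioners are known for matrix algebras in the multilevel setting [10]. We know of no such result for (1.1).

Write $\kappa(A,P):=\lambda_{\max}(P^{-1}A)/\lambda_{\min}(P^{-1}A)$. Let $\kappa_r(n)$ be the infimum of $\kappa(\hat{\mathcal T}_n,P)$ over all positive definite $P$ that are quasiseparable of order at most $r$ in some ordering of the unknowns. Our main result is
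$$\lim_{n\to\infty}\ \sup_{r\ge1}\Big|\frac{\kappa_r(n)}{K_r(n)}-1\Big|=0,\qquad K_r(n):=\Big(\frac{2r\log n}{\log\log n}\Big)^{1/r}.\tag{1.2}$$
In particular, no sequence of bounded order is spectrally equivalent to (1.1). The statement is asymptotic, and our proof of the lower bound requires very large $n$.

The lower bound is the main part of the work. It cannot be obtained by examining one off-diagonal block fixed in advance: for every prescribed cut of the natural ordering, we exhibit a preconditioner with bounded $\kappa$ whose block at that cut has rank at most one. The proof therefore has to find a cut that depends on $P$.

Section 2 collects notation and elementary estimates. Section 3 proves the lower bounds. Section 4 gives preconditioners that attain them asymptotically, and a sparse example that escapes them. Section 5 lists open problems.

## 2 A few preliminaries

We put $N:=\log n$ and $\nu:=\log\log n$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ always exceeds a suitable absolute constant. The norm is the Euclidean one, $\langle u,v\rangle:=u^*v$, and $\cos(u,v):=|\langle u,v\rangle|/(\|u\|\|v\|)$.

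Vectors $z\in\mathbb C^n$ are extended by zero to $\mathbb Z$. The Toeplitz matrix generated by $f$ is determined by
$$z^*T_n(f)z=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)|\hat z(\theta)|^2\,d\theta,\qquad \hat z(\theta):=\sum_kz_ke^{\mathrm ik\theta},$$
so that $f\le g$ implies $T_n(f)\le T_n(g)$. We write $\sigma(\theta):=2-2\cos\theta$ and $\Delta_n:=T_n(\sigma)$, and recall that $\sigma\le\theta^2\le\pi^2\sigma/4$.

**Orders.** Given an ordering $i_1,\dots,i_n$ of the indices, the sets $S=\{i_1,\dots,i_k\}$ are its *initial segments*. The *order* of a Hermitian matrix $P$ is the largest rank of a block $P[S,S^c]$ with $S$ an initial segment. It is subadditive in $P$. If $P$ is positive definite, the identity $P[S,S]\,P^{-1}[S,S^c]=-P[S,S^c]\,P^{-1}[S^c,S^c]$ gives
$$\operatorname{rank}P^{-1}[S,S^c]=\operatorname{rank}P[S,S^c].\tag{2.1}$$

Let $\mathcal Q_r$ be the set of Hermitian positive definite matrices having order at most $r$ for at least one ordering. It contains all positive definite matrices of the following kinds, and their inverses:

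- permuted band matrices of half-bandwidth $b$, plus corrections of rank at most $r-b$;
- rational functions of degree at most $r$ of a Hermitian tridiagonal matrix;
- matrices whose graph has pathwidth at most $r$.

**The symbol.** As in [2], let $M_n:=h\hat{\mathcal T}_n$. Then $M_n=T_n(G)$ with
$$G(\theta)=\theta^2\phi(\log(n|\theta|)),\qquad \phi(t):=h\sum_{j=0}^{n-1}e^{-jht}.$$
The function $\phi$ decreases, $\phi(0)=1$, and $G$ increases with $|\theta|$. Hence $G\le\theta^2+n^{-2}$. Comparing $\phi(t)$ with $\int_0^1e^{-st}ds$, we get
$$\frac1{1+t}\le\phi(t)\le\frac1t+h\qquad(t>0).\tag{2.2}$$
Thus $G_0:=\sigma/(1+\log_+(n|\theta|))$ satisfies $G_0\le G\le CG_0+n^{-2}$.

We have $G_0\ge cn^{-2}$ for $|\theta|\ge1/n$. Since $|\hat z|^2\le n\|z\|^2$, the set $|\theta|<1/n$ carries at most the fraction $1/\pi$ of $\int|\hat z|^2$. Consequently
$$cn^{-2}I_n\le T_n(G_0)\le M_n\le C\,T_n(G_0),\qquad \frac1{2N}\Delta_n\le M_n\le C\Delta_n.\tag{2.3}$$
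In particular $\kappa(M_n,T_n(\theta^2))=O(\log n)$. This is consistent with [3, Table 4], but not with the linear growth suggested by [2, Table 2].

## 3 Analysis of the problem

By monotonicity, as in [2, Theorems 3.1 and 3.2], $c_*d_*\hat{\mathcal T}_n\le\mathcal T_n\le c^*d^*\hat{\mathcal T}_n$. So for every $P$, the numbers $\kappa(\mathcal T_n,P)$ and $\kappa(\hat{\mathcal T}_n,P)=\kappa(M_n,P)$ differ by a factor of at most $c^*d^*/(c_*d_*)$. It is therefore enough to study $M_n$.

We need four preparatory lemmas. In all of them $P$ is any Hermitian matrix with
$$P\le M_n\le\kappa P,\qquad 1\le\kappa\le N.\tag{3.1}$$
Let $Z_i:=P^{-1/2}e_i$, so that $P^{-1}$ is the Gram matrix of $Z_1,\dots,Z_n$. Let $Y_i^x$ be the component of $Z_i$ orthogonal to $Z_x$. Then
$$\langle Y_i^x,Y_j^x\rangle=\langle Z_i,Z_j\rangle-\frac{\langle Z_i,Z_x\rangle\langle Z_x,Z_j\rangle}{\|Z_x\|^2}.\tag{3.2}$$
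Finally, put $\Omega:=[n/3,2n/3]\cap\mathbb Z$ and $t(L):=\log(n/L)$.

The idea is the following. For a tridiagonal $P$, the quantity (3.2) vanishes when $i<x<j$, so cosines multiply along adjacent intervals. Under (3.1), this product rule must fail at some length $L$ each time $t(L)$ grows by a factor of about $\kappa$. We nest these failures so that each adds one to the rank of the same block. Detecting a scale by summing defects over bisections is in the spirit of quantitative differentiation [4]. The treatment of the ordering recalls the standard lower bound for the pathwidth of trees [6].

**Lemma 3.1.** *There is an absolute constant $\delta>0$ such that the following statements hold for $i,j,x,y\in\Omega$.*

(i) *$cn\le\|Z_i\|^2\le C\kappa n$, and $\sum_{k,l\in\Omega}|\langle Z_k,Z_l\rangle|\ge\delta n^3$.*

(ii) *If $L=|i-j|\ge1$, then $\|Z_i-Z_j\|^2\le\kappa L(t(L)+C)\le2N^2L$.*

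(iii) *If $L=|i-x|$, then $\|Y_i^x\|^2\ge cL$, also when $x\notin\Omega$. If moreover $N\le L\le n/N^2$, then $\|Y_i^x\|^2\ge L(t(L)-2\nu)$.*

(iv) *Every orthogonal projection $\Pi$ satisfies $\sum_{k=1}^{n-1}\|\Pi(Z_{k+1}-Z_k)\|^2\le2N^2\operatorname{rank}\Pi$.*

(v) *$\|Y_i^x-Y_j^y\|\le N^2(|i-j|^{1/2}+|x-y|^{1/2})$. In particular $\|Y_i^x\|\le N^2|i-x|^{1/2}$.*

*Proof.* We use $M_n^{-1}\le P^{-1}\le\kappa M_n^{-1}$ and
$$w^*M_n^{-1}w=\max_{z\ne0}\frac{|w^*z|^2}{z^*M_nz}.\tag{3.3}$$
By (2.2), $1/G\le\theta^{-2}(1+t(L)+\log_+(L|\theta|))$. The Cauchy–Schwarz inequality gives
$$\frac{|z_i-z_j|^2}{z^*M_nz}\le\frac1{2\pi}\int_{\mathbb R}\frac{4\sin^2(L\theta/2)}{\theta^2}\big(1+t(L)+\log_+(L|\theta|)\big)\,d\theta=L(t(L)+C).$$
This proves (ii). Taking $j=0$, where $z_0=0$, gives the upper bound in (i).

By (3.3) with $w=e_i-\lambda e_x$, we have $\|Y_i^x\|^2\ge1/(z^*M_nz)$ whenever $z_i=1$ and $z_x=0$. Take for $z$ the piecewise linear tent centered at $i$ with half-width $\min(L,\lfloor n/4\rfloor)$. Since $M_n\le C\Delta_n$, this proves the first part of (iii). It also gives $\|Z_i\|^2\ge\|Y_i^1\|^2\ge cn$. The last claim of (i) follows from (3.3) with $w$ the indicator of $\Omega$ and $z$ the tent centered at $\lfloor n/2\rfloor$ with half-width $\lfloor n/4\rfloor$.

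For the second part of (iii), let $z$ rise linearly from $0$ at $x$ to $1$ at $i$, return linearly to $0$ in $\lceil NL\rceil$ further steps, and vanish elsewhere. Put $\theta_0:=1/(NL)$ and $s:=\log(n\theta_0)=t(L)-\nu\in[\nu,N]$. The monotonicity of $\phi$ and $G$ gives
$$G\le\phi(s)(\theta^2+\theta_0^2)\le\phi(s)(\sigma+C\sigma^2+\theta_0^2).$$
The forms of $T_n(\sigma)$ and $T_n(\sigma^2)$ are the sums of the squared first and second differences. Therefore
$$z^*M_nz\le\phi(s)\Big(\frac1L+\frac C{NL}+\frac C{L^2}\Big)\le\frac{1+C/N}{sL},$$
and $\|Y_i^x\|^2\ge L(s-C)\ge L(t(L)-2\nu)$.

For a unit vector $e$, put $z:=P^{-1/2}e$. Then
$$\sum_k|\langle Z_{k+1}-Z_k,e\rangle|^2\le z^*\Delta_nz\le2N\kappa$$
by (2.3) and (3.1). Summing over an orthonormal basis of the range of $\Pi$ proves (iv).

Finally, $\|Y_i^x-Y_j^x\|\le\|Z_i-Z_j\|$. The projections onto two lines differ in norm by the sine of their angle, so $\|Y_j^x-Y_j^y\|\le\|Z_j\|\,\|Z_x-Z_y\|/\|Z_x\|$. Now (i) and (ii) give (v). ∎

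From now on an interval is a set of integers $J=[a,b]\subset\Omega$ with $a<b$. We put
$$|J|:=b-a,\qquad V_J:=\max_{i\in J}\|Z_i\|^2,\qquad\gamma(J):=\cos(Z_a,Z_b).$$
Note that
$$1-\gamma(J)^2=\frac{\|Y_b^a\|^2}{\|Z_b\|^2}\le\frac{\|Z_b-Z_a\|^2}{\|Z_b\|^2},\tag{3.4}$$
and likewise with $a$ and $b$ exchanged.

We say that $J$ has *level* $\tau$ if
$$|J|\ge ne^{-\tau},\qquad\gamma(J)\ge N^{-2},\qquad\gamma(J)^2\ge\exp(-\tau|J|/V_J).$$
It then has every larger level as well. The *midpoint* of $J$ is $m:=\lfloor(a+b)/2\rfloor$. We call $J$ *bent* if $\cos(Y_a^x,Y_b^x)\ge N^{-10}$ for every integer $x$ with $|x-m|\le N^{-20}|J|$.

**Lemma 3.2.** *There is an interval of level $\tau_1:=\kappa\big(\tfrac12\log\kappa+4\log\nu\big)$.*

*Proof.* Write $V_\Omega=vn$.

Suppose first that $v\ge\sqrt\kappa/\nu$. Choose $J$ of length $L:=\lceil n/(\sqrt\kappa\,\nu^3)\rceil$ with an endpoint at which $V_\Omega$ is attained. Then $t(L)\le\frac12\log\kappa+3\log\nu$, and so $t(L)+C\le\nu$. By (3.4) and Lemma 3.1(ii),
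$$1-\gamma(J)^2\le\varepsilon:=\kappa(t(L)+C)L/V_J\le2/\nu.$$
Since $-\log(1-\varepsilon)\le\varepsilon(1+\varepsilon)$, the interval has level $\kappa(t(L)+C+2)\le\tau_1$.

Suppose now that $v<\sqrt\kappa/\nu$. The pairs with $|k-l|<\delta n/(8v)$ contribute at most $\delta n^3/4+vn^2\le\delta n^3/2$ to the sum in Lemma 3.1(i). Hence some $J=[a,b]$ satisfies
$$|J|\ge\delta n/(8v),\qquad|\langle Z_a,Z_b\rangle|\ge\delta n/2.$$
Then $|J|\ge n/\sqrt\kappa\ge ne^{-\tau_1}$ and $\gamma(J)\ge\delta/(2v)\ge1/N$. Moreover,
$$\frac{V_J}{|J|}\log\frac1{\gamma(J)^2}\le\frac{8v^2}{\delta}\cdot2\nu\le\frac{16\kappa}{\delta\nu}\le\tau_1.\qquad∎$$

**Lemma 3.3.** *An interval $J$ of level $\tau\le N-5\nu$ contains a bent interval of length at least $\ell:=ne^{-\tau}N^{-3}$.*

*Proof.* Bisect $J$ at its midpoint, and continue bisecting every piece longer than $\ell$. There are at most $2N$ generations, and the final pieces $Q$ have lengths in $[\ell/3,\ell]\subset[N,n/N^2]$.

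Since $t(|Q|)\ge\tau+3\nu$, Lemma 3.1(iii) and (3.4) give $1-\gamma(Q)^2\ge(\tau+1)|Q|/V_J$. Hence
$$\prod_Q\gamma(Q)\le\exp\Big(-\frac{(\tau+1)|J|}{2V_J}\Big)\le\gamma(J)\exp\Big(-\frac{|J|}{2V_J}\Big).$$
Using $\gamma(J)\ge N^{-2}$ and $V_J\le CNn$, we obtain
$$\gamma(J)-\prod_Q\gamma(Q)\ge cN^{-3}|J|/n.\tag{3.5}$$

We claim that some bisected interval $B=[a,b]$, with midpoint $m$, satisfies
$$|\langle Y_a^m,Y_b^m\rangle|\ge N^{-5}|B|.\tag{3.6}$$
Otherwise, (3.2) and Lemma 3.1(i) give
$$\gamma(B)\le\gamma([a,m])\,\gamma([m,b])+CN^{-5}|B|/n$$
at every bisection. All cosines lie in $[0,1]$, so each bisection lowers the product of $\gamma$ over the current pieces by at most $CN^{-5}|B|/n$. The total decrease is then at most $CN^{-4}|J|/n$, contradicting (3.5).

Take $B$ as in (3.6), so that $L:=|B|>\ell$, and let $|x-m|\le N^{-20}L$. By Lemma 3.1(v), replacing $m$ by $x$ moves each of $Y_a^m,Y_b^m$ by at most $N^{-8}\sqrt L$, and all four vectors have norm at most $N^2\sqrt L$. Thus
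$$\cos(Y_a^x,Y_b^x)\ge(N^{-5}-2N^{-6})N^{-4}\ge N^{-10}.\qquad∎$$

We say that a set $S$ *splits* $J$ if both $J\cap S$ and $J\setminus S$ are nonempty.

**Lemma 3.4.** *Fix an ordering of the indices, and let $B$ be a bent interval of length $L\ge N^{111}$. There are an interval $J\subset B$ and a set $\Gamma\subset B\setminus J$ with the following properties.*

(a) *If an initial segment $S$ splits $J$ and $x\in J$, then $\cos(Y_i^x,Y_j^x)\ge N^{-10}$ for some $i\in\Gamma\cap S$ and $j\in\Gamma\setminus S$.*

(b) *If $i\in\Gamma$ and $x,y\in J$ are distinct, then $\|Y_i^x\|\ge N^{20}$ and $\cos(Y_i^x,Y_y^x)\le N^{-13}$.*

(c) *$J$ has level $\kappa(t(L)+111\nu)$.*

*Proof.* Let $B=[a,b]$ have midpoint $m$. Let $i_-$ and $i_+$ be the first and the last element of $B$ in the given ordering, and put $\rho:=\lceil N^{-21}L\rceil$. The window $|x-m|\le N^{-20}L$ has length at least $N\rho$. It therefore contains an interval $H$ of length $\rho$ whose distance from both $i_-$ and $i_+$ is at least $\rho$. Define
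$$\Gamma:=\{i\in B:\operatorname{dist}(i,H)\ge\rho\}.$$
This set contains $i_-$ and $i_+$. It consists of two intervals, one containing $a$ and the other containing $b$. By Lemma 3.1(iii),
$$\|Y_i^x\|\ge N^{-11}\sqrt L\ge N^{20}\qquad(i\in\Gamma,\ x\in H).\tag{3.7}$$

Turn $\Gamma$ into a connected graph by joining consecutive integers and joining $a$ to $b$. For $x\in H$, every edge $\{i,j\}$ satisfies $\cos(Y_i^x,Y_j^x)\ge N^{-10}$. For $\{a,b\}$ this holds because $B$ is bent. For consecutive integers it follows from (3.7) and $\|Y_i^x-Y_{i+1}^x\|\le N^2$.

An initial segment that splits a subinterval of $B$ contains $i_-$ but not $i_+$, so it separates the endpoints of some edge. Thus (a) holds for every interval $J\subset H$.

To choose $J$, take a set of at most $N^{57}$ points of $B$ such that every point of $B$ lies within $N^{-56}L$ of one of them. Let $\Pi$ be the orthogonal projection onto the span of the corresponding vectors $Z_g$. This span contains $Y_g^{g'}$ for any two such points $g,g'$. By Lemma 3.1(v) and (3.7),
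$$\|Y_i^x-\Pi Y_i^x\|\le2N^{-26}\sqrt L\le2N^{-15}\|Y_i^x\|\qquad(i\in\Gamma,\ x\in H).\tag{3.8}$$

The interval $H$ contains at least $N^{88}$ non-overlapping intervals of length $L':=\lceil N^{-110}L\rceil$. By Lemma 3.1(iv), one of them, which we call $J$, satisfies
$$\sum_{k,\,k+1\in J}\|\Pi(Z_{k+1}-Z_k)\|^2\le2N^{59-88}\le N^{-28}.$$
Hence $\|\Pi(Z_y-Z_x)\|\le N^{-14}|y-x|^{1/2}$ for $x,y\in J$. Together with (3.8) and Lemma 3.1(ii), this gives
$$|\langle Y_i^x,Y_y^x\rangle|=|\langle Y_i^x,Z_y-Z_x\rangle|\le4N^{-14}\|Y_i^x\|\,|y-x|^{1/2}.$$
Since $|y-x|^{1/2}\le C\|Y_y^x\|$, property (b) follows.

For (c), let $b'$ be an endpoint of $J$. Since $L'\le2N^{-110}n$, Lemma 3.1(i),(ii) give $V_J\le(1+N^{-2})\|Z_{b'}\|^2$ and
$$1-\gamma(J)^2\le\kappa(t(L')+C)L'/\|Z_{b'}\|^2\le N^{-2}.$$
As in Lemma 3.2, $J$ has level $\kappa(t(L')+C)(1+N^{-2})^2$. This is at most $\kappa(t(L)+111\nu)$, because $t(L')\le\min(N,\,t(L)+110\nu)$. ∎

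**Theorem 3.1.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $r\ge1$, $P\in\mathcal Q_r$ and $\kappa\ge\kappa(M_n,P)$,*
$$\kappa^r\Big(\frac12\log\kappa+4\log\nu\Big)+114\,r\nu\,\kappa^{r-1}>\log n.\tag{3.9}$$

*Proof.* Suppose that (3.9) fails. Then $\kappa\le N$ and $r\le N$, and after rescaling $P$ we have (3.1). Fix an ordering in which $P$ has order at most $r$.

Define $\tau_{k+1}:=\kappa(\tau_k+114\nu)$, with $\tau_1$ as in Lemma 3.2. For $k\le r$,
$$\tau_k+114\nu\le\kappa^{r-1}(\tau_1+114r\nu)\le N.$$
Lemma 3.2 provides an interval $J_1$ of level $\tau_1$. Given $J_k$ of level $\tau_k$ with $k\le r$, Lemma 3.3 provides a bent subinterval of length $L\ge N^{111}$ with $t(L)\le\tau_k+3\nu$. Lemma 3.4 then provides $J_{k+1}\subset J_k$ of level $\tau_{k+1}$ and a set $\Gamma_k\subset J_k\setminus J_{k+1}$.

Take two consecutive integers in $J_{r+1}$ and name them $x,x'$ so that $x$ precedes $x'$ in the ordering. Let $S$ be the initial segment ending with $x$. It splits every $J_k$. For $k=1,\dots,r$, Lemma 3.4(a) gives indices $i_k\in\Gamma_k\cap S$ and $j_k\in\Gamma_k\setminus S$. Put
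$$u_0=v_0:=\frac{Z_x}{\|Z_x\|},\qquad u_k:=\frac{Y_{i_k}^x}{\|Y_{i_k}^x\|},\qquad v_k:=\frac{Y_{j_k}^x}{\|Y_{j_k}^x\|}.$$

The diagonal entries of $[\langle u_k,v_l\rangle]_{k,l=0}^r$ have modulus at least $N^{-10}$. The other entries in row and column $0$ vanish. If $1\le k<l$, then $i_l,j_l\in J_{k+1}\setminus\{x\}$, so Lemma 3.4(b) bounds the entries $(k,l)$ and $(l,k)$ by $N^{-13}$ in modulus.

All the $u_k$ lie in the span of $\{Z_i:i\in S\}$. Moreover, $Y_{j_l}^x=Z_{j_l}-\lambda_lZ_x$ with $|\lambda_l|\le\|Z_{j_l}\|/\|Z_x\|\le N$. Replace $Z_x$ by $Z_{x'}$ in the numerators of $v_0,\dots,v_r$, keeping all scalars. The resulting vectors $v_l'$ lie in the span of $\{Z_j:j\notin S\}$. Lemma 3.1(i),(ii) and the bound $\|Y_{j_l}^x\|\ge N^{20}$ give $\|v_l'-v_l\|\le N^{-13}$.

Since $r\le N$, the matrix $[\langle u_k,v_l'\rangle]_{k,l=0}^r$ is strictly diagonally dominant, hence nonsingular. It factors through $P^{-1}[S,S^c]$, which therefore has rank at least $r+1$. By (2.1), this contradicts the choice of the ordering. ∎

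The graph of $P$ joins distinct indices $i,j$ when $P_{ij}\ne0$. A tree can have large pathwidth, so spanning-tree preconditioners need a separate argument.

**Theorem 3.2.** *Let $n\ge n_0$ and let $P$ be a positive definite matrix whose graph is a forest. Then (3.9) holds with $r=1$ for every $\kappa\ge\kappa(M_n,P)$.*

*Proof.* Otherwise we may assume (3.1), and Lemmas 3.2 and 3.3 provide a bent interval $[a,b]$ of length at least $N^{111}$. Let $m$ be its midpoint.

By (3.2), the Gram matrix of $\{Y_i^x\}_{i\ne x}$ is the inverse of the matrix obtained from $P$ by deleting row and column $x$. Hence $\langle Y_i^x,Y_j^x\rangle=0$ whenever $x$ is an interior vertex of the path from $i$ to $j$. In that case (3.2) gives $\cos(Z_i,Z_j)\le\cos(Z_i,Z_x)$, that is, $\|Y_i^x\|\le\|Y_i^j\|$.

For $a\le i<b$, Lemma 3.1(i),(ii) show that $\langle Z_i,Z_{i+1}\rangle\ne0$, so a path joins $i$ to $i+1$. Each interior vertex $x$ of this path satisfies
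$$c|i-x|\le\|Y_i^x\|^2\le\|Y_i^{i+1}\|^2\le2N^2.$$
Thus every edge of these paths joins indices at distance at most $N^3$. The path from $a$ to $b$ uses only such edges, so it has an interior vertex $x$ with $|x-m|\le N^3$. Then $\langle Y_a^x,Y_b^x\rangle=0$, which is impossible for a bent interval. ∎

## 4 Explicit examples

We first show that Theorem 3.1 is asymptotically sharp. By (2.2), $G/\theta^2$ behaves like $1/\log(n|\theta|)$, and we approximate this function by a rational staircase.

Let $K>1$, $s\ge4$ and $r\ge1$ satisfy $sK^r\ge N$. Put $s_k:=sK^k$ and
$$p:=\frac\sigma{s_r}+\sum_{k=1}^{r-1}\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\frac{\sigma}{1+n^2e^{-2s_k}\sigma}.\tag{4.1}$$
We use the variables $u:=\log(n\sqrt\sigma)\le N+1$ and $\bar u:=\max(u,s)$. Since $u\le\log(n|\theta|)\le u+1$, estimate (2.2) gives
$$G\ge\frac{\theta^2}{\bar u+2}\quad\text{everywhere},\qquad G\le\theta^2\Big(\frac1u+h\Big)\quad\text{where }u>0.\tag{4.2}$$

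**Lemma 4.1.** *The matrix $T_n(p)$ has order at most $r$ in the natural ordering, and*
$$\frac{1-Cs^{-1/2}}K\cdot\frac\sigma{\bar u}\le p\le(1+Cs^{-1/2})\frac\sigma{\bar u}.$$

*Proof.* For $\beta>0$, the $j$-th Fourier coefficient of $1/(1+\beta\sigma)$ is a constant times $\varrho^{|j|}$ for some $\varrho\in(0,1)$. So each of the $r$ terms in (4.1) generates a matrix of order one.

Let $\xi$ be a random variable with $\Pr(\xi\le y)=1/(1+e^{-2y})$. Then $p/\sigma=\mathbb E\,w(u+\xi)$, where
$$w(y):=\frac1{s_r}+\sum_{k=1}^{r-1}\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\mathbf 1_{\{y\le s_k\}}.$$
The function $w$ is nonincreasing and at most $1/s$. It satisfies $w(y)\ge1/(Ky)$ for $y\ge s$, and $w(y)\le1/y$ for $0<y\le N$. Therefore
$$\frac p\sigma\ge\frac{1-e^{-2\sqrt{\bar u}}}{K(\bar u+\sqrt{\bar u})}\quad\text{everywhere},\qquad\frac p\sigma\le\frac1{u-\sqrt u}+e^{-2\sqrt u}\quad\text{where }u>s.$$
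Together with $p/\sigma\le1/s$, these bounds prove the claim. ∎

**Theorem 4.1.** *Relation (1.2) holds. Moreover, as $n\to\infty$:*

(a) *If $r=o(\nu)$, the infimum $\kappa_r(n)$ is asymptotically attained by the Toeplitz matrix $T_n(p)+I_n/(sn^2)$, with $s=\nu/(2r)$ and $K=K_r(n)$ in (4.1).*

(b) *For fixed $K>1$, the least $r$ with $\kappa_r(n)\le K$ is $(1+o(1))\log\log n/\log K$.*

(c) *The infimum of $\kappa(M_n,P)$ over positive definite $P$ whose graph is a forest is $(2+o(1))\log n/\log\log n$.*

*Proof.* It suffices to prove $\kappa_r(n)/K_r(n)\to1$ along an arbitrary sequence $r=r(n)$, and we may pass to subsequences.

*Lower bound.* Fix $\varepsilon\in(0,1)$ and suppose that $\kappa_r(n)<\kappa:=(1-\varepsilon)K_r(n)$ along a sequence. We may assume that $r$ is constant or tends to infinity. For large $n$ we have $\kappa^r=2r(1-\varepsilon)^rN/\nu\le N$, so $\log\kappa\le\nu/r$. Dividing (3.9) by $N$ gives
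$$1<(1-\varepsilon)^r\Big(1+\frac{8r\log\nu}\nu+\frac{228r^2}\kappa\Big).$$
If $r$ is constant, then $\kappa\to\infty$ and the right side tends to $(1-\varepsilon)^r<1$. If $r\to\infty$, it tends to $0$ because $\kappa\ge1$. Both cases are contradictory.

*Upper bound when $\nu/r\to\infty$.* Take $s$, $K$ and $P=T_n(p)+I_n/(sn^2)\in\mathcal Q_r$ as in (a). Then $s\to\infty$, $s_r=N$, and $K=e^{2s}s^{-1/r}\ge e^{2s}/s$. Lemma 4.1, (4.2) and (2.3) give $P\le(1+o(1))M_n$.

For the reverse inequality we distinguish three regions.

- If $u\le s-2\log s$, then $G\le\theta^2+n^{-2}\le Ce^{2s}s^{-4}n^{-2}\le K/(sn^2)$.
- If $s-2\log s\le u\le N/2$, then $\theta^2/\sigma$ and $\bar u/u$ tend to $1$ uniformly. Hence $G\le(1+o(1))Kp$.
- If $u\ge N/2$, then $G\le C\sigma/N\le Cp\le Kp$.

Thus $M_n\le(1+o(1))KP$, as required.

*Upper bound when $\nu/r\to\beta<\infty$.* Now $r\to\infty$ and $K_r(n)\to e^\beta$. Fix $K>e^\beta$ and a large $s$, and form $p$ with $r':=\lceil\nu/\log K\rceil$ terms. We correct it at both ends of the frequency range at a bounded cost in order.

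By the Weierstrass theorem, there is a polynomial $q$, depending only on $s$, with $|\sigma q(\sigma)/\theta^2-1|\le1/s$. Put $g:=(G-\theta^2/s)_+\mathbf 1_{\{u\le s\}}$. By (4.2), for large $n$,
$$\theta^2/\bar u+g=(1+O(1/s))\,G.$$
The function $g$ is supported in $|\theta|\le2e^s/n$ and bounded by $5e^{2s}n^{-2}$, so $\operatorname{tr}T_n(g)\le Ce^{3s}n^{-2}$. Obtain $R\ge0$ from $T_n(g)$ by setting to zero its eigenvalues below $1/(sn^2)$. Then $\operatorname{rank}R\le Cse^{3s}$, and (2.3) gives
$$(1-C/s)M_n\le T_n(\theta^2/\bar u)+R\le(1+C/s)M_n.$$

By Lemma 4.1, the matrix $P:=T_n(p\,q(\sigma))+R$ is positive definite and satisfies $\kappa(M_n,P)\le(1+Cs^{-1/2})K$. The function $p\,q(\sigma)$ is a polynomial in $\sigma$ of degree at most $\deg q+1$, plus at most $r'-1$ simple fractions. So the order of $P$ is at most
$$r'+\deg q+\operatorname{rank}R=\nu/\log K+O_s(1).$$
This is at most $r$ for large $n$, since $\beta<\log K$. Letting $s\to\infty$ and $K\downarrow e^\beta$ completes the proof of (1.2) and (a).

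For (b), apply (1.2) with $r=\lfloor(1\pm\varepsilon)\nu/\log K\rfloor$ and use the monotonicity of $\kappa_r(n)$ in $r$. For (c), the lower bound follows from Theorem 3.2 by the computation above with $r=1$. The upper bound follows from (a), whose matrix for $r=1$ is a multiple of the tridiagonal matrix
$$\Delta_n+\frac{2\log n}{n^2\log\log n}\,I_n.\qquad∎$$

If a Cholesky factor of $P$, in any ordering, has at most one off-diagonal entry per column, then the graph of $P$ is a forest and Theorem 4.1(c) applies. Our last example shows that two entries per column remove the obstruction. It is a preconditioner of hierarchical basis type [12], and its analysis follows the classical comparison of Haar and Sobolev norms (see [11]), with weights adapted to $G$.

Let $k_*:=\lfloor\log_2n\rfloor$, $W_k:=1/(1+(k_*-k)_+)$ for $k\ge0$, and $W_{-1}:=0$. For an integer $x$, define $P_x$ by
$$z^*P_xz:=\sum_{k=0}^{k_*}\frac{W_k-W_{k-1}}{2^k}\sum_{i\in x+2^k\mathbb Z}|z_{i+2^k}-z_i|^2.$$

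**Theorem 4.2.** *We have $\kappa(M_n,P_x)\le C$, uniformly in $n$ and $x$. In a suitable ordering, the Cholesky factor of $P_x$ has at most two off-diagonal entries per column. If $1\le x<n$ and $S=\{1,\dots,x\}$, then $\operatorname{rank}P_x[S,S^c]\le1$.*

*Proof.* Let $D$ be the forward difference on $\ell^2(\mathbb Z)$, and put $y:=Dz$. Let $E_k$ average over the blocks $[i,i+2^k)$ with $i\in x+2^k\mathbb Z$, and put $H_k:=E_k-E_{k+1}$. Let $\Phi_l$ be the Fourier projection onto $\pi2^{-l-1}<|\theta|\le\pi2^{-l}$. Both $\{H_k\}_{k\ge0}$ and $\{\Phi_l\}_{l\ge0}$ are orthogonal resolutions of the identity. By the definition of $P_x$ and by (2.3),
$$z^*P_xz=\sum_kW_k\|H_ky\|^2,\qquad c\,z^*M_nz\le\sum_lW_l\|\Phi_ly\|^2\le C\,z^*M_nz.$$

We claim that $\|H_k\Phi_l\|\le C2^{-|k-l|/2}$. Let $v=\Phi_lv$. If $k\le l$, the discrete Poincaré inequality on each block gives
$$\|H_kv\|\le\|v-E_{k+1}v\|\le C2^k\|Dv\|\le C2^{k-l}\|v\|.$$
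If $k>l$, write $v=Dg$ with $\|g\|\le C2^l\|v\|$. For every $i$,
$$|g_i|^2\le2\sum_{i\le j<i+2^l}\big(2^{-l}|g_j|^2+2^l|v_j|^2\big).$$
Therefore
$$\|H_kv\|^2\le\|E_kv\|^2\le4\cdot2^{-k}\sum_{i\in x+2^k\mathbb Z}|g_i|^2\le C2^{l-k}\|v\|^2,$$
which proves the claim.

Since $W_k/W_l\le1+|k-l|$, we obtain
$$W_k^{1/2}\|H_ky\|\le C\sum_l(1+|k-l|)^{1/2}2^{-|k-l|/2}\,W_l^{1/2}\|\Phi_ly\|.$$
The same bound holds with the two families exchanged. Young's convolution inequality now gives $cM_n\le P_x\le CM_n$.

Eliminate the indices $i$ in increasing order of the largest power $2^k$ dividing $i-x$, with $x$ last if it is an index. When $i$ is eliminated, its remaining neighbors are among $i\pm2^k$. If both lie in $[1,n]$, then $k+1\le k_*$ and they are already adjacent. So there is no fill-in, and each column has at most two off-diagonal entries.

Finally, no edge joins an index smaller than $x$ to one larger than $x$. Only row $x$ of $P_x[S,S^c]$ can therefore be nonzero. ∎

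## 5 Conclusions

For the model matrix $\hat{\mathcal T}_n$ of [2], formula (1.2) gives the best eigenvalue ratio attainable with quasiseparable order $r$, including the leading constant. For the general class (1.1), the same law holds up to the factor $c^*d^*/(c_*d_*)$. When $r=o(\log\log n)$, neither abandoning the Toeplitz structure nor reordering the unknowns improves the leading term for $\hat{\mathcal T}_n$. A bounded ratio requires order at least a constant times $\log\log n$, yet it is achieved by a sparse matrix that can be factored and inverted in $O(n)$ operations.

Three questions remain open here. The first is the analogue of (1.2) when a growing number of outlying eigenvalues is discarded, which would bring the result closer to a lower bound on conjugate gradient iterations. The second is a version of (3.9) that is informative at practical matrix sizes. The third is the multilevel case, where the block ranks have to be compared with the size of a grid separator.
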